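# The Shrinkage-Delinkage Trade-off Beyond Gaussians: Sharp Bounds on Factorized Approximations of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with a factorized approximation pays a price for ignoring the dependence in its target. For a Gaussian target the price is known exactly: the smallest Kullback-Leibler (KL) divergence is a shrinkage term minus a delinkage term, both read off the precision matrix. We show that this formula also controls log-concave targets, once the precision matrix is replaced by the Hessian of the negative log density. Our main result is that delinking one variable from the rest never costs more than it does for the worst of the local Gaussians defined by this Hessian, in either direction of the KL divergence. Delinking the variables one at a time then bounds the error of mean-field VI. The bound is exact for every Gaussian, vanishes for every factorized target, and contains no constant of strong convexity or smoothness. For Gaussian approximations we prove a second inequality, in which the worst local Gaussian is replaced by an average and equality holds only for Gaussian targets. It shows that among all targets in $\mathbb R^n$ with condition number $R$, Gaussians are the hardest to factorize, up to an additive $(\log R)^2/4n$. Finally we exhibit non-Gaussian models whose per-component entropy gap vanishes while every variance is underestimated by a diverging factor.

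## 1 Introduction

Variational inference replaces an intractable density $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$ [Blei et al., 2017]. The family used most often is the factorized one, $q(z)=\prod_{i=1}^n q_i(z_i)$. We speak of F-VI when the factors are arbitrary and of FG-VI when they are Gaussian, and we write $\Delta_{\rm F}(p)\le\Delta_{\rm FG}(p)$ for the infimum of the divergence in the two cases. These are also the amounts by which the optimized evidence lower bound falls short of the log normalizing constant.

Margossian and Saul [2023] analyzed a Gaussian target with covariance $\Sigma$ and correlation matrix $C$. They introduced the diagonal *shrinkage* matrix $S$, with $S_{ii}=\Sigma_{ii}(\Sigma^{-1})_{ii}$, and showed that the optimal $q$ satisfies

$$\mathrm{KL}(q\|p)=\mathcal H(p)-\mathcal H(q)=\tfrac12\log|S|-\tfrac12\log|C|^{-1},\tag{1}$$

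where $\mathcal H$ denotes entropy. They called the competition between the last two terms the *shrinkage-delinkage trade-off*. They bounded (1) through the condition number of $C$, showed that it can be $o(n)$ even when every variance is underestimated, and asked what remains of this picture for non-Gaussian targets.

For log-concave targets $p\propto e^{-V}$, the best general estimate we know of is due to Lacker et al. [2024]. If $\nabla^2V\succeq\kappa\mathbf I$ and a mild growth condition holds, then

$$\Delta_{\rm F}(p)\le\frac1{\kappa^2}\sum_{i<j}\mathbb E_q\big[(\partial_{ij}V)^2\big].\tag{2}$$

This estimate behaves quite differently from (1). It depends on the smallest curvature found anywhere, and it changes when the coordinates are rescaled. On a Gaussian with constant off-diagonal correlation it has order $n^2$, whereas (1) has order $\log n$.

Our aim is to show that the Gaussian formula itself extends, as a sharp inequality. At each point $z$, the Hessian $A(z)=\nabla^2V(z)$ is the precision matrix of a *local Gaussian*, which has its own matrices $S(z)$ and $C(z)$. By the chain rule, the value of (1) for this Gaussian is a sum $\frac12\sum_k\log s_k(z)$, whose $k$th term is the cost of delinking $z_k$ from $z_{k+1},\dots,z_n$. Our first inequality is

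$$\Delta_{\rm F}(p)\le\tfrac12\sum_{k=1}^n\sup_z\,\log s_k(z).\tag{3}$$

Our second concerns a Gaussian with the same mean $\mu$ as $p$ and any covariance $\Psi$:

$$\mathrm{KL}\big(\mathcal N(\mu,\Psi)\,\|\,p\big)\le\mathbb E\Big[\mathrm{KL}\big(\mathcal N(0,\Psi)\,\|\,\mathcal N(0,A(z)^{-1})\big)\Big].\tag{4}$$

Here $z$ is drawn from an explicit interpolation between the target and its approximation. Both inequalities are equalities for every Gaussian target. From (4) we obtain the worst-case error of F-VI and FG-VI at a given condition number. From (3) we obtain non-Gaussian models in which the entropy is accurate and the variances are not.

This work draws on several lines of research. The Gaussian analysis was extended to other divergences by Margossian et al. [2025], and nearly Gaussian posteriors were treated by Katsevich and Rigollet [2024]. Mean-field bounds without convexity were given by Chatterjee and Dembo [2016], and Eldan [2020] proved a log-determinant bound for quadratic interactions. Estimates related to (2) appear in Sheng et al. [2025], for structured families, and in Arnese and Lacker [2026], for approximate independence of marginals.

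Our proofs in Section 3 use the family of Gaussian tilts behind stochastic localization [Eldan, 2013], the relation between information and estimation error [Guo et al., 2005], and a linear-response calculation in the spirit of Giordano et al. [2018]. The proof of (4) uses Fathi's [2018] form of the Blaschke-Santaló inequality. The idea of combining that inequality with a gradient change of variables comes from work on the inverse log-Sobolev inequality [Artstein-Avidan et al., 2012, Caglar et al., 2016].

## 2 Preliminaries

Throughout, $p=e^{-V}/Z$ is a probability density on a product $\Omega\subseteq\mathbb R^n$ of open intervals. We assume that $V$ is $C^2$ and that $A(z)=\nabla^2V(z)$ is positive definite at every point. No uniform bound on $A$ is assumed unless stated.

Let $C(z)$ be the correlation matrix of $A(z)^{-1}$, and let $S(z)$ be diagonal with $S_{ii}=A_{ii}(A^{-1})_{ii}$. Write $A_{\ge k}$ and $A_{>k}$ for the principal submatrices on the indicated indices. The *sequential shrinkage factors* are

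$$s_k(z)=A_{kk}\,\big((A_{\ge k})^{-1}\big)_{kk}=\frac{A_{kk}\,|A_{>k}|}{|A_{\ge k}|},\qquad \bar s_k=\sup_{z\in\Omega}s_k(z).\tag{5}$$

Note that $s_n=1$. The coordinates may be taken in any order.

**Proposition 2.1.** *At every point, $1\le s_k\le S_{kk}$ and*

$$\tfrac12\sum_k\log s_k=\tfrac12\log|S|-\tfrac12\log|C|^{-1}.$$

*Moreover, for $\theta\in(0,1]$, we have $s_k\le1/\theta$ if and only if*

$$\xi^\top A_{\ge k}\,\xi\ \ge\ \theta A_{kk}\,\xi_k^2\qquad\text{for all }\xi=(\xi_k,\dots,\xi_n).\tag{6}$$

*Proof.* The product of the $s_k$ telescopes to $\prod_kA_{kk}/|A|=|S||C|$. The other claims follow from the identity $\min\{\xi^\top M\xi:\xi_k=1\}=1/(M^{-1})_{kk}$, valid for positive definite $M$. ∎

Condition (6) is linear in $A$. It is therefore preserved by averaging, and also by adding a nonnegative diagonal matrix.

The trade-off (1) has an analog for any density with finite entropies. Write $\mathcal I$ for mutual information and $z_{-i}$ for the coordinates other than $z_i$. Then

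$$\sum_i\mathcal I(z_i;z_{-i})-\Big[\sum_i\mathcal H(z_i)-\mathcal H(p)\Big]=\mathcal H(p)-\sum_i\mathcal H(z_i\mid z_{-i})=:\mathcal D(p).\tag{7}$$

The right side is the dual total correlation of Han [1978]. For a Gaussian, the two terms on the left are exactly the shrinkage and delinkage terms of (1). For other targets $\mathcal D(p)$ and $\Delta_{\rm F}(p)$ can differ, and we will bound both.

We use two classical facts.

- **Prékopa's theorem** [1973]. Marginals of log-concave functions are log-concave.
- **The Brascamp-Lieb inequality** [Brascamp and Lieb, 1976; see Bobkov and Ledoux, 2000, for convex domains]. For a density proportional to $e^{-U}$ on a convex set, with $U$ of class $C^2$ and $\nabla^2U\succ0$, every $C^1$ function $k$ satisfies $\operatorname{Var}(k)\le\mathbb E[\nabla k^\top(\nabla^2U)^{-1}\nabla k]$.

We also need a standard integration by parts.

**Lemma 2.2.** *Let $r\propto e^{-U}$ be a density on $[-\ell,\ell]$ with $U\in C^2$. Let $u\in C^1$ vanish at $\pm\ell$, and set $w=U'u-u'$. Then for every $k\in C^1$,*

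$$\mathbb E_r[wk]=\mathbb E_r[uk'],\qquad \mathbb E_r[w^2]=\mathbb E_r\big[u'^2+U''u^2\big].$$

*Every continuous $w$ with $\mathbb E_r[w]=0$ arises from such a $u$.*

*Proof.* We have $wr=-(ur)'$. This gives the first identity, and it shows how to recover $u$ from $w$. The second identity follows from $\int(u^2U'r)'=0$. ∎

## 3 The Local Shrinkage-Delinkage Trade-off

In this section we show that the local Gaussians control the cost of factorizing $p$. The main step is to delink a single node of the graphical model.

### 3.1 Fundamental inequalities

**Theorem 3.1 (Delinking one node).** *Write $z=(x,y)$ with $x=z_1$, and suppose that $S_{11}(z)\le1/\theta$ for all $z\in\Omega$. Then*

$$\operatorname{Var}_p(x)\le\tfrac1\theta\,\mathbb E_p\big[\operatorname{Var}_p(x\mid y)\big],\tag{8}$$

$$\mathcal I(x;y)\le\tfrac12\log\tfrac1\theta,\tag{9}$$

$$\inf_{q_x,\,q_y}\ \mathrm{KL}(q_x\otimes q_y\,\|\,p)\le\tfrac12\log\tfrac1\theta.\tag{10}$$

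*All three are equalities when $p$ is Gaussian and $S_{11}=1/\theta$.*

The mutual information is the smallest value of $\mathrm{KL}(p\|q_x\otimes q_y)$, so (9) and (10) cover both directions of the divergence. The hypothesis compares entries of the Hessian only at the same point. In two dimensions it reads $A_{12}^2\le(1-\theta)A_{11}A_{22}$.

For example, $V=e^x+e^y+4e^{(x+y)/2}-x-y$ satisfies the hypothesis with $\theta=3/4$. Its Hessian is neither bounded above nor bounded away from zero, so (2) does not apply.

We prove Theorem 3.1 in the next two subsections. First we deduce our main result.

**Theorem 3.2 (Delinking all nodes).** *We have*

$$\Delta_{\rm F}(p)\le\tfrac12\sum_{k=1}^n\log\bar s_k\qquad\text{and}\qquad\mathcal D(p)\le\tfrac12\sum_{k=1}^n\log\bar s_k.$$

*Both are equalities when $p$ is Gaussian and when $p$ factorizes.*

*Proof.* Assume that all $\bar s_k$ are finite. By the chain rule, $\mathcal D(p)=\sum_k\mathcal I(z_k;z_{>k}\mid z_{<k})$. Given $z_{<k}$, the potential has Hessian $A_{\ge k}$, so (9) bounds the $k$th term by $\frac12\log\bar s_k$.

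For the first inequality, let $p_B$ be $p$ conditioned on a compact box $B\subset\Omega$. If $q$ is supported in $B$, then

$$\mathrm{KL}(q\|p)=\mathrm{KL}(q\|p_B)-\log p(B).\tag{11}$$

It therefore suffices to work on $B$. We choose the factors in order. Given $q_1,\dots,q_{k-1}$, let $V_k(z_{\ge k})$ be the average of $V$ over these factors, and let $Z_k=\int e^{-V_k}$.

The Hessian of $V_k$ is an average of matrices $A_{\ge k}$, so it satisfies (6) with $\theta=1/\bar s_k$. Apply (10) to $e^{-V_k}/Z_k$. For a fixed first factor $q_k$, the best second factor is $e^{-V_{k+1}}/Z_{k+1}$. Hence for any $\varepsilon>0$ there is a $q_k$ with

$$\log Z_k-\log Z_{k+1}-\mathcal H(q_k)\le\tfrac12\log\bar s_k+\varepsilon.$$

For $k=n$ this holds with $q_n\propto e^{-V_n}$ and $\log Z_{n+1}=-\mathbb E_q[V]$. The left sides sum to $\mathrm{KL}(q\|p_B)$, which proves the inequality.

If $p$ factorizes, all the quantities vanish. If $p$ is Gaussian, then $\mathbb E_q[V]$ depends only on the means and variances of the factors, so the best factors are Gaussian. Equality then follows from (1), (7) and Proposition 2.1. ∎

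**Remark 3.3.** Let $b_k$ be the vector $(A_{kj})_{j>k}$. The Schur complement formula gives

$$s_k=1+\big(b_k^\top (A_{>k})^{-1}b_k\big)\,\big((A_{\ge k})^{-1}\big)_{kk}.\tag{12}$$

If $A\succeq\kappa\mathbf I$, it follows that

$$\Delta_{\rm F}(p)\le\tfrac12\sum_k\log\Big(1+\kappa^{-2}\sup_z\sum_{j>k}A_{kj}^2\Big).$$

This improves on (2) whenever the cross-derivatives are estimated by their suprema, and its dependence on $1/\kappa$ is logarithmic. Because (2) involves an expectation, it can still be the better bound when the cross-derivatives are large only on rare events.

### 3.2 Variance and mutual information

It is enough to prove Theorem 3.1 for $p_B$ and then let the compact box $B$ increase to $\Omega$. For (10) this follows from (11). For (9) it follows from the lower semicontinuity of mutual information. For (8), the variances converge, and

$$\mathbb E_{p_B}\big[\operatorname{Var}_{p_B}(x\mid y)\big]\le\mathbb E_{p_B}\big[(x-\mathbb E_p[x\mid y])^2\big]\le\mathbb E_p\big[\operatorname{Var}_p(x\mid y)\big]\big/p(B).$$

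For the rest of Section 3 we therefore assume that $p$ lives on a compact box, with $x\in[-\ell,\ell]$ and $|\partial_xV|\le L$. The constants $\ell$ and $L$ do not appear in the final bounds.

Let $W(x)=-\log\int e^{-V(x,y)}dy$. This function is $L$-Lipschitz. The Brascamp-Lieb inequality, applied to $y$ given $x$, yields

$$W''=\mathbb E[A_{xx}\mid x]-\operatorname{Var}(\partial_xV\mid x)\ \ge\ \mathbb E\big[A_{xx}-A_{xy}A_{yy}^{-1}A_{yx}\mid x\big]\ \ge\ \theta\,\mathbb E[A_{xx}\mid x]>0.\tag{13}$$

For $h\in\mathbb R$ and $t\ge0$, consider the tilted density $p_{h,t}\propto p\,e^{hx-tx^2/2}$. Let $m$ and $\sigma^2$ be the mean and variance of $x$ under $p_{h,t}$, and let $v$ be the expected conditional variance of $x$ given $y$. The Brascamp-Lieb inequality and the bounded support give

$$t\sigma^2\le1,\qquad \sigma^2\le\ell^2-m^2.\tag{14}$$

**Lemma 3.4.** *For every $h$ and every $t\ge0$,*

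$$\frac{\sigma^2}{v}\le\Gamma:=1+\Big(\frac1\theta-1\Big)(1-t\sigma^2).$$

*Proof.* All expectations are under $p_{h,t}$. Apply Lemma 2.2 to the marginal of $x$ with $w=x-m$. We obtain a function $\tau(x)$ with

$$\mathbb E[\tau]=\sigma^2=\mathbb E\big[\tau'^2+(W''+t)\tau^2\big].$$

Now apply the lemma to the law of $x$ given $y$, with $u=\tau$. The function $\omega=(\partial_xV+tx-h)\tau-\tau'$ satisfies

$$\mathbb E[\omega\mid y]=0,\qquad \mathbb E[x\omega]=\sigma^2,\qquad \mathbb E[\omega^2]=\mathbb E\big[\tau'^2+(A_{xx}+t)\tau^2\big].$$

The first two identities and Cauchy-Schwarz give $\mathbb E[\omega^2]\ge\sigma^4/v$. Tilting does not change the law of $y$ given $x$, so (13) applies and gives

$$\sigma^2\ \ge\ \theta\,\mathbb E[\omega^2]+(1-\theta)\,t\,\mathbb E[\tau^2]\ \ge\ \sigma^4\Big(\frac\theta v+(1-\theta)t\Big).$$

Rearranging proves the claim. ∎

Setting $h=t=0$ proves (8). To prove (9), we integrate the lemma along the localization process.

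*Proof of (9).* Let $\mathcal L=\partial_t+m\,\partial_h+\frac12\partial_h^2$. The weight $e^{hx-tx^2/2}$ is annihilated by $\partial_t+\frac12\partial_h^2$. Hence, for bounded $k$,

$$\mathcal L\,\mathbb E_{h,t}[k]=0,\qquad \partial_h\mathbb E_{h,t}[k]=\operatorname{Cov}_{h,t}(k,x).$$

In particular $\mathcal L\sigma^2=-(\partial_hm)^2=-\sigma^4$, so that $\mathcal L\Gamma=-\sigma^2(\Gamma-1)$. By the concavity of the logarithm and Lemma 3.4,

$$\mathcal L\log\Gamma\le-\sigma^2\Big(1-\frac1\Gamma\Big)\le-(\sigma^2-v).\tag{15}$$

Let $\mathcal I(h,t)=\mathcal H(y)-\mathcal H(y\mid x)$ be the mutual information under $p_{h,t}$. Its second term is the expectation of a fixed bounded function of $x$, so $\mathcal L$ annihilates it. The density $\pi$ of $y$ satisfies $\mathcal L\pi=0$ and $\partial_h\pi=\pi\,(\mathbb E[x\mid y]-m)$. Therefore

$$\mathcal L\,\mathcal I=-\frac12\int\frac{(\partial_h\pi)^2}{\pi}\,dy=-\frac12(\sigma^2-v).\tag{16}$$

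Together, (15) and (16) show that $\mathcal L(\mathcal I-\frac12\log\Gamma)\ge0$.

Let $h_t$ solve $dh_t=m(h_t,t)\,dt+d\mathsf B_t$ from $h_0=0$, where $\mathsf B$ is a Brownian motion. The drift is bounded and Lipschitz. The functions $\mathcal I$ and $\log\Gamma$ are smooth, with bounded $h$-derivatives on $\mathbb R\times[0,T]$. Since $\Gamma\ge1$, Itô's formula gives

$$\mathcal I(0,0)-\tfrac12\log\tfrac1\theta\ \le\ \mathbb E\big[(\mathcal I-\tfrac12\log\Gamma)(h_T,T)\big]\ \le\ \sup_h\mathcal I(h,T).$$

Finally, $|\log p(y\mid x)-\log p(y\mid m)|\le2L|x-m|$. Thus

$$\mathcal I(h,T)\le\mathbb E_{h,T}\big[\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p(\cdot\mid m)\big)\big]\le2L\sigma\le2L/\sqrt T,$$

and we let $T\to\infty$. ∎

### 3.3 The variational cost

The proof of (10) is more delicate, because the optimal factors have no closed form and may sit where the Hessian is very different from its typical value under $p$. We compare the true and variational free energies under a quadratic confinement, and we make the confinement stronger by about $1/\theta$ on the variational side. This change of scale absorbs the shrinkage, and a maximum principle completes the argument.

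For a density $r$ on $[-\ell,\ell]$, define

$$\Phi(r)=-\log\int e^{-\mathbb E_r[V(x,y)]}\,dy,\qquad \pi_r(y)=e^{\Phi(r)-\mathbb E_r[V(x,y)]}.$$

Then $\mathrm{KL}(r\otimes\pi_r\|p)=\Phi(r)-\mathcal H(r)+\log Z$. For $m\in(-\ell,\ell)$ and $t,a\ge0$, set

$$F(m,t)=\min_r\Big\{\mathbb E_r[W]+\tfrac t2\operatorname{Var}(r)-\mathcal H(r)\Big\},\qquad G(m,a)=\min_r\Big\{\Phi(r)+\tfrac a2\operatorname{Var}(r)-\mathcal H(r)\Big\},$$

where both minima are over densities with mean $m$. Denote the second objective by $J_a(r)$.

The minimizer for $F$ is the $x$-marginal of the tilt $p_{h,t}$ that has mean $m$. Thus $F+tm^2/2$ is the Legendre transform in $h$ of $\log\int e^{-W+hx-tx^2/2}dx$. It follows that $F$ is smooth, with

$$\partial_tF=\frac{\sigma^2}2,\qquad \partial_m^2F=\frac1{\sigma^2}-t.\tag{17}$$

For $G$ we need the following routine facts, which are proved in Appendix A.

**Lemma 3.5.** *The minimizer $r=r_{m,a}$ for $G(m,a)$ exists and is unique. For some $h$ it has the form*

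$$r(x)\propto e^{-\bar V(x)-ax^2/2+hx},\qquad \bar V(x)=\mathbb E_{\pi_r}[V(x,y)].\tag{18}$$

*Both $G(m,a)$ and $\log r_{m,a}$ are continuous in $(m,a)$, the latter in the uniform norm.*

The next lemma is the variational counterpart of the second identity in (17). It is where the hypothesis on $S_{11}$ is used.

**Lemma 3.6.** *Let $\psi$ be the variance of $r_{m,a}$. Then $1/\psi>a$, and*

$$\liminf_{\varepsilon\to0}\frac{G(m+\varepsilon,a)+G(m-\varepsilon,a)-2G(m,a)}{\varepsilon^2}\ \ge\ \theta\Big(\frac1\psi-a\Big).$$

*Proof.* Write $r=r_{m,a}$. The first claim follows from (18) and the Brascamp-Lieb inequality, because $\bar V''>0$.

Let $r_\pm=r_{m\pm\varepsilon,a}$ and $\delta=(r_+-r_-)/2$. For $\lambda\in[-1,1]$ define

$$r^\lambda=\tfrac12(r_++r_-)+\lambda\delta,\qquad j(\lambda)=J_a(r^\lambda).$$

The density $r^\lambda$ has mean $m+\lambda\varepsilon$, so $j(0)\ge G(m,a)$. The numerator in the lemma is therefore at least $j(1)+j(-1)-2j(0)$, which is at least $\min_\lambda j''(\lambda)$. Differentiating twice,

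$$j''(\lambda)=\int\frac{\delta^2}{r^\lambda}\,dx-a\varepsilon^2-\operatorname{Var}_{\pi_{r^\lambda}}(k),\qquad k(y)=\int V(x,y)\,\delta(x)\,dx.\tag{19}$$

We bound the last variance first under $\pi_r$. Put $w=\delta/r$ and $N=\mathbb E_r[w^2]$, and let $u$ correspond to $w$ as in Lemma 2.2. Then

$$\mathbb E_r[u]=\mathbb E_r[xw]=\varepsilon,\qquad \nabla k=\mathbb E_r[uA_{yx}],\qquad N\ge\mathbb E_r[\bar V''u^2]+a\varepsilon^2.\tag{20}$$

The potential of $\pi_r$ has Hessian $M(y)=\mathbb E_r[A_{yy}]$. Apply (6) to the vector $\xi=(u(x),-M^{-1}\nabla k)$ and average over $x\sim r$. This gives

$$\nabla k^\top M^{-1}\nabla k\le(1-\theta)\,\mathbb E_r[A_{xx}u^2].$$

Now average over $y\sim\pi_r$. The Brascamp-Lieb inequality and (20) yield

$$\operatorname{Var}_{\pi_r}(k)\le(1-\theta)\,\mathbb E_r[\bar V''u^2]\le(1-\theta)(N-a\varepsilon^2).\tag{21}$$

By Lemma 3.5, the ratios $r^\lambda/r$ and $\pi_{r^\lambda}/\pi_r$ tend to $1$ as $\varepsilon\to0$, uniformly in their arguments and in $\lambda$. Replacing $r^\lambda$ by $r$ in (19) thus changes the integral and the variance by factors $1+o(1)$. With (21) we obtain

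$$j''(\lambda)\ge(\theta-o(1))\,N-\theta a\varepsilon^2.$$

Cauchy-Schwarz applied to $\mathbb E_r[(x-m)w]=\varepsilon$ gives $N\ge\varepsilon^2/\psi$, and the lemma follows. ∎

*Proof of (10).* Fix $\eta\in(0,\theta)$ and define the continuous function

$$E(m,t)=G(m,t/\eta)+\tfrac12\log\eta-F(m,t),\qquad (m,t)\in(-\ell,\ell)\times[0,\infty).$$

We claim that $E\le0$.

We first control $E$ near the boundary of its domain. Let $\rho$ be the minimizer for $F(m,t)$, with variance $\sigma^2$. Let $r$ be the law of $m+\sqrt\eta\,(x-m)$ for $x\sim\rho$. It has mean $m$, variance $\eta\sigma^2$ and entropy $\mathcal H(\rho)+\frac12\log\eta$. Using $r$ as a competitor for $G(m,t/\eta)$, we get

$$E(m,t)\le\Phi(r)-\mathbb E_\rho[W]\le2L\sigma,$$

because both $\Phi(r)$ and $\mathbb E_\rho[W]$ are within $L\sigma$ of $W(m)$. By (14), the set $\{E\ge c\}$ is compact for each $c>0$.

Suppose that $E$ is positive somewhere. Then it attains its maximum at a point $(m,t)$, possibly with $t=0$. Put $a=t/\eta$, and let $\psi$ be the variance of $r_{m,a}$. We use the maximality in each variable.

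*In the variable $t$.* For $\varepsilon>0$ we have

$$G(m,a+\varepsilon)\ge G(m,a)+\tfrac\varepsilon2\operatorname{Var}(r_{m,a+\varepsilon}).$$

The variance on the right tends to $\psi$ as $\varepsilon\to0$. Since $E(m,t+\eta\varepsilon)\le E(m,t)$, the first identity in (17) gives $\psi\le\eta\sigma^2$.

*In the variable $m$.* The second differences of $E$ are nonpositive. By Lemma 3.6, the second identity in (17), and the inequality just proved,

$$\theta\Big(\frac1\psi-a\Big)\ \le\ \frac1{\sigma^2}-t\ \le\ \eta\Big(\frac1\psi-a\Big).$$

This is impossible, since $1/\psi>a$ and $\eta<\theta$. The claim follows.

Now take $t=0$ and $m=\mathbb E_p[x]$, so that $F(m,0)=-\log Z$. For $r=r_{m,0}$ we obtain

$$\mathrm{KL}(r\otimes\pi_r\,\|\,p)=G(m,0)-F(m,0)\le\tfrac12\log\tfrac1\eta.$$

Letting $\eta\uparrow\theta$ proves (10).

For a Gaussian target on $\mathbb R^n$, the ratio of the variances in (8) is $S_{11}$. The left sides of (9) and (10) both equal $\frac12\log(A_{xx}|A_{yy}|/|A|)=\frac12\log S_{11}$. This completes the proof of Theorem 3.1. ∎

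## 4 Bounds from the Condition Number

We now bound the error of factorized VI in terms of the dimension and a condition number. Theorem 3.2 already gives one such bound, under a purely local hypothesis.

**Corollary 4.1.** *If $C(z)$ has condition number at most $R$ at every point, then*

$$\Delta_{\rm F}(p)\le\frac{n-1}2\log\frac{(1+R)^2}{4R}.$$

*Proof.* The Kantorovich inequality [Horn and Johnson, 2012] gives $S_{kk}=C_{kk}(C^{-1})_{kk}\le(1+R)^2/4R$. Now use $s_k\le S_{kk}$ and $s_n=1$. ∎

For even $n$, a Gaussian made of independent pairs with correlation $(R-1)/(R+1)$ attains at least half of this bound. When a single rescaling of the coordinates works at every point, we can remove the factor of two, and we can do so with Gaussian factors. For this we need our second inequality.

### 4.1 An averaged inequality for Gaussian approximations

For positive definite $\Psi$ and $A$, let

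$$d(\Psi,A)=\mathrm{KL}\big(\mathcal N(0,\Psi)\,\|\,\mathcal N(0,A^{-1})\big)=\tfrac12\big[\operatorname{tr}(\Psi A)-n-\log|\Psi A|\big].$$

**Theorem 4.2.** *Suppose that $\Omega=\mathbb R^n$ and that $\|A(z)\|$ grows at most polynomially. Let $\mu$ be the mean of $p$, and let $q=\mathcal N(\mu,\Psi)$ for any $\Psi\succ0$. For independent $Y\sim p$ and $X\sim q$, set*

$$Z_t=\mu+\sqrt t\,(Y-\mu)+\sqrt{1-t}\,(X-\mu).$$

*Then*

$$\mathrm{KL}(q\|p)\le\int_0^1\mathbb E\big[d(\Psi,A(Z_t))\big]\,dt,\tag{22}$$

*with equality if and only if $p$ is Gaussian.*

When $\Psi$ is diagonal, the integrand splits as

$$d(\Psi,A)=\tfrac12\log|S|-\tfrac12\log|C|^{-1}+\tfrac12\sum_i\big(\Psi_{ii}A_{ii}-1-\log\Psi_{ii}A_{ii}\big).$$

The error of FG-VI is thus at most the average local shrinkage, minus the average local delinkage, plus one new term. The new term charges for using a fixed variance $\Psi_{ii}$ where the local conditional variance $1/A_{ii}(z)$ varies.

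*Proof.* Both sides of (22) are affine invariant, so we may assume that $q=\gamma:=\mathcal N(0,\mathbf I)$. Fathi [2018, Theorem 1.1] proved that the quadratic Wasserstein distance satisfies

$$W_2(\nu_1,\nu_2)^2\le2\,\mathrm{KL}(\nu_1\|\gamma)+2\,\mathrm{KL}(\nu_2\|\gamma)$$

for all probability measures $\nu_1,\nu_2$ such that $\nu_1$ is centered.

Let $f$ be $C^2$, with a positive definite Hessian of polynomial growth and with $\log|\nabla^2f(Y)|$ integrable. We apply Fathi's inequality to the laws of $Y$ and $\nabla f(Y)$. The coupling $(Y,\nabla f(Y))$ is optimal because $f$ is convex, and a change of variables gives $\mathcal H(\nabla f(Y))=\mathcal H(p)+\mathbb E\log|\nabla^2f(Y)|$. After the second moments cancel, we are left with

$$\mathbb E[Y\cdot\nabla f(Y)]\ \ge\ n+2\big(\mathcal H(p)-\mathcal H(\gamma)\big)+\mathbb E\log|\nabla^2f(Y)|.\tag{23}$$

Let $g(t)=\mathbb E[V(Z_t)]$. Log-concave densities have moments of all orders, so $g$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$. For $t\in(0,1)$ define

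$$f_t(y)=t^{-1}\,\mathbb E\big[V(\sqrt t\,y+\sqrt{1-t}\,X)\big].$$

Differentiating $g$ and integrating by parts in $X$, we find

$$g'(t)=\tfrac12\mathbb E[Y\cdot\nabla f_t(Y)]-\tfrac12\mathbb E[\operatorname{tr}A(Z_t)].$$

Moreover $\nabla^2f_t(Y)=\mathbb E[A(Z_t)\mid Y]$, so the concavity of the log-determinant gives

$$\mathbb E\log|\nabla^2f_t(Y)|\ge\mathbb E\log|A(Z_t)|.\tag{24}$$

If the right side of (24) is finite, then (23) applies to $f_t$ and yields

$$g'(t)\ge\mathcal H(p)-\mathcal H(\gamma)-\mathbb E\big[d(\mathbf I,A(Z_t))\big].$$

Otherwise this inequality is trivial. Integrating over $t$ proves (22), because

$$\mathrm{KL}(\gamma\|p)=g(0)-g(1)+\mathcal H(p)-\mathcal H(\gamma).$$

If $p$ is Gaussian, (22) is clearly an equality. Conversely, equality in (22) forces equality in (24), with finite values, for some $t\in(0,1)$. The log-determinant is strictly concave, and $Z_t$ has full support given $Y$. Hence $A$ is constant. ∎

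### 4.2 Gaussians are the worst case

Say that a target on $\mathbb R^n$ is *$R$-conditioned* if $D\preceq A(z)\preceq RD$ for all $z$ and some fixed positive diagonal matrix $D$. This class contains every Gaussian whose correlation matrix has condition number at most $R$. For $R>1$, define

$$\psi_R=\frac{\log R}{R-1},\qquad \beta(R)=\psi_R-1-\log\psi_R.$$

The number $e^{\beta(R)}$ is the ratio of Specht [1960], the sharp constant in the reverse inequality between the arithmetic and geometric means.

**Theorem 4.3.** *Every $R$-conditioned target satisfies*

$$\Delta_{\rm F}(p)\le\Delta_{\rm FG}(p)\le\frac n2\,\beta(R).$$

*Conversely, for every $n$ there is an $R$-conditioned Gaussian with*

$$\Delta_{\rm F}(p)\ge\frac n2\,\beta(R)-\frac{(\log R)^2}{4n}.$$

*The upper bound is attained if $nx_*$ is an integer, where $x_*=\frac1{\log R}-\frac1{R-1}$.*

*Proof.* Rescale so that $D=\mathbf I$, and apply Theorem 4.2 with $\Psi=\psi_R\mathbf I$. The function $\lambda\mapsto\psi_R\lambda-1-\log(\psi_R\lambda)$ is convex, and it equals $\beta(R)$ at both $\lambda=1$ and $\lambda=R$. Summing over the eigenvalues of $A(z)$ gives $d(\Psi,A(z))\le\frac n2\beta(R)$ at every point. This proves the upper bound.

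For the converse, note that $x_*\in(0,1)$ and let $k=\lceil nx_*\rceil$. By the Schur-Horn theorem [Horn and Johnson, 2012], there is an orthogonal projection $P$ of rank $k$ whose diagonal entries all equal $k/n$. By (1), the Gaussian with precision $\mathbf I+(R-1)P$ has

$$\Delta_{\rm F}=\tfrac n2\,\varphi(k/n),\qquad \varphi(x)=\log\big(1+(R-1)x\big)-x\log R.$$

Put $\zeta=(k/n-x_*)\log R$, so that $0\le\zeta\le(\log R)/n$. Direct substitution gives

$$\varphi(k/n)=\beta(R)-\big[\zeta-\log(1+\zeta)\big]\ge\beta(R)-\zeta^2/2,$$

which proves the remaining claims. ∎

We have $\beta(R)\sim(R-1)^2/8$ as $R\to1$, and $\beta(R)=\log R-\log\log R-1+o(1)$ as $R\to\infty$. For $n\ge2$, the Gaussian in the proof has a correlation matrix with condition number exactly $R$. The Gaussian bound of Margossian and Saul [2023, Appendix D] therefore holds for all $R$-conditioned targets after adding at most $(\log R)^2/4n$.

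## 5 Non-Gaussian Models

We apply Theorem 3.2 to two familiar kinds of models. In both, the condition number can be arbitrarily large.

### 5.1 Factorized priors

**Corollary 5.1.** *Let $p\propto\exp(-V(z)-\sum_i\phi_i(z_i))$ be a density on $\Omega$, where the $\phi_i$ are arbitrary finite convex functions. Then $\Delta_{\rm F}(p)\le\frac12\sum_k\log\bar s_k$, with the $\bar s_k$ computed from $V$ alone.*

*Proof.* By (11) we may work on a compact box. There, each $\phi_i$ is a uniform limit of smooth convex functions, and $\Delta_{\rm F}$ is continuous under uniform convergence of the potential. Smooth convex $\phi_i$ add a nonnegative diagonal matrix to $A$, which preserves (6). ∎

Consider linear regression with design matrix $\mathbf X$, unit noise variance, and independent priors proportional to $\exp(-\alpha z_i^2/2-\phi_i(z_i))$. Suppose that $A=\mathbf X^\top\mathbf X+\alpha\mathbf I$ is positive definite. Then, for every response vector,

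$$\Delta_{\rm F}(p)\le\frac12\log\frac{\prod_iA_{ii}}{|A|}.$$

Adding a lasso penalty, a sign constraint or a box constraint thus never makes the posterior harder to factorize than the ridge posterior.

### 5.2 Infinite-range interactions

For non-Gaussian targets the entropy gap need not equal the KL divergence, but it is controlled by it.

**Proposition 5.2.** *If $p$ is log-concave and $K=\mathrm{KL}(q\|p)$ is finite, then*

$$|\mathcal H(p)-\mathcal H(q)|\le K+\sqrt{2nK}.$$

*Proof.* Fradelizi et al. [2016, Theorem 4.1] proved that, for $\lambda<1$,

$$\log\mathbb E_p\big[e^{\lambda(V-\mathbb E_pV)}\big]\le n\big(-\lambda-\log(1-\lambda)\big).$$

Put $\delta=\mathbb E_q[V]-\mathbb E_p[V]$. The Gibbs variational principle gives $\lambda\delta\le K+n(-\lambda-\log(1-\lambda))$. The last bracket is at most $\lambda^2/2$ for $\lambda<0$, and at most $\lambda^2/(2-2\lambda)$ for $0<\lambda<1$. Optimizing over each range gives $-\sqrt{2nK}\le\delta\le K+\sqrt{2nK}$. The claim follows because $\mathcal H(p)-\mathcal H(q)=K-\delta$. ∎

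For $n\ge2$ and $\alpha>0$, consider

$$V(z)=\frac\alpha2|z|^2+\frac1n\sum_{i<j}U_{ij}(z_i-z_j),\qquad 1\le U_{ij}''\le b,\tag{25}$$

with $U_{ij}\in C^2$. When $U_{ij}(x)=x^2/2$, this is a Gaussian with constant off-diagonal correlation, the main example of Margossian and Saul [2023].

**Theorem 5.3.** *For the target (25), the solution $q$ of F-VI satisfies*

$$\mathrm{KL}(q\|p)\le\frac12\log\Big(1+b^2+\frac{b^2}{n\alpha}\Big)+\frac{b^2}2(1+\log n),\qquad \frac{\operatorname{Var}_p(z_i)}{\operatorname{Var}_q(z_i)}\ge\frac1{2n\alpha}\quad\text{for all }i.$$

The calculation is in Appendix B. Fix $b$ and take $\alpha=n^{-2}$. Every variance is then underestimated by a factor of at least $n/2$. Yet the divergence is $O(\log n)$, and by Proposition 5.2 the per-component entropy gap is $O(\sqrt{\log n/n})$. The order $\log n$ is attained in the Gaussian case, whereas (2) has order $n^4$ for these targets.

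## 6 Discussion

We have shown that the Gaussian formula for the cost of factorization bounds that cost for log-concave targets. For arbitrary factors, the formula is evaluated term by term at the worst local Gaussian. For Gaussian factors, it is averaged along an interpolation and gains one term for the variation of the conditional precisions. A calculation with a Gaussian target can therefore serve as a worst-case guarantee for a class of models, as in Theorem 4.3 and Corollary 5.1.

The results have limits. They concern log-concave targets and say nothing about multimodal ones. Our bounds on the KL divergence and the dual total correlation are sharp, but we control the entropy gap only through Proposition 5.2. Inequality (8) compares the marginal variance with the conditional variance under $p$, which equals the variational variance for Gaussian targets but not in general.

Finally, Theorem 3.2 takes a separate supremum in each term. We do not know whether one supremum suffices, that is, whether $\Delta_{\rm F}(p)$ is at most the largest value of (1) over precision matrices in the convex hull of the Hessians of $V$. Theorem 3.2 shows that this is true for $n=2$.

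## References

M. Arnese and D. Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460, 2026.

S. Artstein-Avidan, B. Klartag, C. Schütt, and E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 262, 2012.

D. M. Blei, A. Kucukelbir, and J. D. McAuliffe. Variational inference: a review for statisticians. *J. Amer. Statist. Assoc.*, 112, 2017.

S. G. Bobkov and M. Ledoux. From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 10, 2000.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt, and E. Werner. Functional versions of $L_p$-affine surface area and entropy inequalities. *Int. Math. Res. Not.*, 2016.

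S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 299, 2016.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176, 2020.

M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.*, 23, 2018. arXiv:1806.06389.

M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016. arXiv:1508.04093.

R. Giordano, T. Broderick, and M. I. Jordan. Covariances, robustness, and variational Bayes. *J. Mach. Learn. Res.*, 19, 2018.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 2005.

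T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2012.

A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 52, 2024.

D. Lacker, S. Mukherjee, and L. C. Yeung. Mean field approximations via log-concavity. *Int. Math. Res. Not.*, 2024. arXiv:2206.01260.

C. C. Margossian and L. K. Saul. The shrinkage-delinkage trade-off: an analysis of factorized Gaussian approximations for variational inference. In *Uncertainty in Artificial Intelligence*, 2023. arXiv:2302.09163.

C. C. Margossian, L. Pillaud-Vivien, and L. K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. *J. Mach. Learn. Res.*, 26, 2025.

R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

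A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

S. Sheng, B. Wu, B. Zhu, S. Chewi, and A.-A. Pooladian. Theory and computation for structured variational inference. arXiv:2511.09897, 2025.

W. Specht. Zur Theorie der elementaren Mittel. *Math. Z.*, 74, 1960.

## Appendix

Appendix A establishes the regularity of the variational problem in Section 3.3. Appendix B contains the calculations for the model in Section 5.2.

### A Proof of Lemma 3.5

*Existence.* The probability measures on $[-\ell,\ell]$ form a weakly compact set. On this set $\Phi$, the mean and the variance are continuous. The functional $-\mathcal H$, set to $+\infty$ on measures without a density, is lower semicontinuous. Some density with mean $m$ has finite entropy, so a minimizer $r$ exists.

*Form.* Define $\bar V$ from $\pi_r$ as in (18). By the Gibbs variational principle,

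$$\Phi(r')\le\mathbb E_{r'}[\bar V]-\mathcal H(\pi_r)$$

for every density $r'$, with equality at $r'=r$. Hence $r$ also minimizes $\mathbb E_{r'}[\bar V+ax^2/2]-\mathcal H(r')$ among densities with mean $m$. The unique solution of that problem is the exponential tilt (18) with mean $m$, which exists because $|m|<\ell$.

*Uniqueness.* We use displacement convexity [McCann, 1997], as do Lacker et al. [2024]. By (18), any two minimizers have $C^1$ quantile functions $Q_0,Q_1$ that map $[0,1]$ onto $[-\ell,\ell]$ with positive derivatives. Let $r^\lambda$ have quantile function $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$. Its mean is $m$, and its variance is convex in $\lambda$. The function

$$\Phi(r^\lambda)=-\log\int\exp\Big(-\int_0^1V(Q_\lambda(u),y)\,du\Big)dy$$

is convex in $\lambda$ by Prékopa's theorem. Finally, $-\mathcal H(r^\lambda)=-\int_0^1\log Q_\lambda'$ is strictly convex unless $Q_0=Q_1$. The minimizer is therefore unique.

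*Continuity.* Let $(m_j,a_j)\to(m,a)$. Multiplying $r_{m,a}$ by $e^{\varepsilon_jx}$ and renormalizing, with suitable $\varepsilon_j\to0$, gives competitors with mean $m_j$. Hence $\limsup_jG(m_j,a_j)\le G(m,a)$.

Write $r_j=r_{m_j,a_j}$ in the form (18). The functions $\bar V_j$ are uniformly bounded and $L$-Lipschitz. The numbers $h_j$ are bounded, since otherwise a subsequence of the $m_j$ would tend to $\pm\ell$. By the Arzelà-Ascoli theorem, every subsequence has a further subsequence along which $\log r_j$ converges uniformly to some $\log r'$. The limit has mean $m$, and along this subsequence

$$J_a(r')=\lim_jG(m_j,a_j)\le G(m,a).$$

By uniqueness $r'=r_{m,a}$. Both continuity claims follow. ∎

### B Proof of Theorem 5.3

The Hessian of (25) satisfies

$$A\succeq A_0:=(1+\alpha)\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top\succeq\alpha\mathbf I,\qquad |A_{ij}|\le b/n\quad(i\ne j).$$

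The potential is strongly convex and grows quadratically. By Lacker et al. [2024, Theorem 1.1], F-VI has a unique solution $q$, whose factors satisfy $q_i\propto\exp(-\mathbb E_q[V\mid z_i])$.

*The divergence.* We estimate the two factors in (12). For $k<n$, the smallest eigenvalue of $(A_0)_{>k}$ is $\alpha+k/n$, and $|b_k|^2\le b^2/n$. Hence

$$b_k^\top (A_{>k})^{-1}b_k\le b^2/k.$$

The matrix $(A_0)_{\ge k}$ has size $n-k+1$, so the Sherman-Morrison formula gives

$$\big((A_{\ge k})^{-1}\big)_{kk}\le\frac1{1+\alpha}\Big(1+\frac1{n\alpha+k-1}\Big).$$

It follows that

$$\bar s_1\le1+b^2+\frac{b^2}{n\alpha},\qquad \bar s_k\le1+\frac{b^2}{k-1}\quad(k\ge2).$$

The first claim now follows from Theorem 3.2, using $\log(1+x)\le x$ and $\sum_{k\le n}1/k\le1+\log n$.

*The variances.* The interaction in (25) depends only on $z-\bar z\mathbf 1$, where $\bar z=\frac1n\sum_iz_i$. Under $p$, the average $\bar z$ is therefore independent of $z-\bar z\mathbf 1$ and has law $\mathcal N(0,1/n\alpha)$. Thus $\operatorname{Var}_p(z_i)\ge1/n\alpha$.

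The potential of $q_i$ has second derivative at least $(A_0)_{ii}\ge\frac12$. The Brascamp-Lieb inequality gives $\operatorname{Var}_q(z_i)\le2$, which proves the second claim. ∎
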